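# Forbidden Signed Minors for Every Sherali-Adams Level in Highly Connected Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Weller (2016) used forbidden signed minors to determine when the second and third Sherali-Adams relaxations of binary pairwise MAP inference are tight for all potentials of given signs, and asked what happens at higher levels. We study every level $r$ for highly connected topologies. Suppose the underlying graph is bipartite and $Cr\sqrt{\log r}$-connected, for an absolute constant $C$. Then level $r$ is tight iff there is no odd-$K_{r+1}$ signed minor, iff deleting at most $r-2$ variables leaves a balanced model. On these graphs, for $r\ge4$, prescribing the signs of singleton potentials does not change the answer. Without bipartiteness, odd cliques can underestimate the required level by a factor $2-o(1)$, and the shortest forbidden list for sufficiently connected graphs has between $2^{r^{3/2-o(1)}}$ and $2^{O(r^2)}$ members. A characterization for arbitrary signed graphs remains open.

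## 1 INTRODUCTION

Finding a most likely configuration of a graphical model, or MAP inference, is commonly attempted through the Sherali-Adams relaxations LP+$\mathcal L_r$, which enforce consistency on clusters of $r$ variables. Bounded treewidth guarantees that a fixed level is tight (Wainwright and Jordan, 2004). That guarantee is of no use for densely connected models, where the signs of the interactions become the natural source of tractability.

Weller (2016) settled the first two levels. Prescribe each edge of a graph $G$ to be attractive or repulsive. For $r=2,3$, LP+$\mathcal L_r$ is tight for all potentials with these signs iff $G$ has no odd-$K_{r+1}$ signed minor. Singleton signs can be recorded by adding a root vertex, giving the suspension graph $\nabla G$. For $r=3$, a theorem of Guenin (2001) then yields a more permissive condition, that $\nabla G$ has no odd-$K_5$.

Weller's discussion raises three questions about larger $r$. Do odd cliques remain the only obstructions? How fast does the list of obstructions grow? Does passing to $\nabla G$ continue to add one vertex to the forbidden clique? We address all three for highly connected graphs. Our characterizations do not cover sparse topologies such as grids.

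### 1.1 MAIN RESULTS

Theorem 10 is an exact characterization at every level, for graphs that are bipartite in the usual unsigned sense and $Cr\sqrt{\log r}$-connected. These include restricted Boltzmann machines with both layers at least that large. For such graphs, odd-$K_{r+1}$ is the only obstruction, and LP+$\mathcal L_r$ succeeds on exactly those sign patterns that clamping $r-2$ variables can balance. The order of the connectivity bound is optimal for this equivalence.

Theorem 12 treats singleton signs on the same graphs. For $r\ge4$ they make no difference, so the improvement that Guenin's theorem gives at $r=3$ does not recur. The proof supplies, for every $r\ge4$, a non-tight model on $3r-1$ variables whose suspension graph has no odd-$K_{r+2}$.

If bipartiteness is dropped but the connectivity is kept, then forbidding odd-$K_{r+1}$ still makes level $2r-2$ tight (Theorem 13). Theorem 15 shows that the factor 2 is asymptotically sharp, even for complete graphs. Theorem 16 shows that an exact characterization for all sufficiently connected graphs needs superexponentially many forbidden signed minors, and that $2^{O(r^2)}$ are enough. Table 1 gives a summary.

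| Topology | Edge signs prescribed | Singleton signs also prescribed |
|---|---|---|
| Any, $r=3$ (Weller, 2016) | odd-$K_4$ in $G$ | odd-$K_5$ in $\nabla G$ |
| Bipartite, $Cr\sqrt{\log r}$-connected, $r\ge4$ | odd-$K_{r+1}$ in $G$ (Thm 10) | odd-$K_{r+1}$ in $G$ (Thm 12) |
| Sufficiently connected | between $2^{r^{3/2-o(1)}}$ and $2^{O(r^2)}$ minors (Thm 16) | not determined |

*Table 1: Forbidden signed minors for tightness of LP+$\mathcal L_r$.*

### 1.2 APPROACH AND RELATED WORK

Rowland et al. (2017) showed that treewidth does not characterize tightness at higher levels. Rowland and Weller (2017) showed that the third level is exceptional in its invariance under rerooting. Our sufficient condition is the usual conditioning argument, which extends the almost balanced case of Weller et al. (2016).

In §2 we show that, under high connectivity, only the graph formed by the repulsive edges matters. The method is that of Geelen et al. (2009). It is already known from their work, and from Kang and Oum (2019), that a highly connected graph with no odd-$K_t$ minor can be balanced by $O(t)$ deletions. Theorem 13 is essentially a restatement of this, and Theorem 10 sharpens it using König's theorem.

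The main new constructions are the non-tight models of §4.1 and §5.1. Each contains a suboptimal configuration that agrees with an optimal one on every small set of variables, a familiar idea in certificate complexity. The first uses a symmetric variant of the product gadget of Freedman and Drineas (2005). The second is related to unambiguous certificates (Yannakakis, 1991; Göös, 2015) and to the problem of Erdős and Rogers (1962).

## 2 SIGNED GRAPHS & SIGNED MINORS

In a *signed graph*, each edge is *attractive* or *repulsive*. A path or cycle is *odd* if it has an odd number of repulsive edges, and a signed graph is *balanced* if it has no odd cycle. *Flipping* a vertex reverses the signs of its edges, and a sequence of flips is a *resigning*. A signed graph is balanced iff some resigning is entirely attractive.

A *signed minor* is obtained by resigning, deleting edges and vertices, and contracting attractive edges. Each of its vertices comes from a connected *branch set* of the original graph. We discard loops and merge parallel edges of equal sign, but allow parallel edges of opposite sign. Whenever we assume that a signed graph is highly connected, we also assume that it is simple. Odd-$K_t$ is $K_t$ with all edges repulsive.

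Let $\tau(G)$ be the least number of vertices whose deletion balances $G$. It cannot increase under taking signed minors, and $\tau(\text{odd-}K_t)=t-2$. The *repulsive graph* $R(G)$ is the unsigned graph formed by the repulsive edges. It depends on the resigning, and we ignore its isolated vertices. Deleting any vertex cover of $R(G)$ balances $G$. Logarithms are to base 2.

### 2.1 SPLITTING A VERTEX

To *split* $v$, add a vertex $\bar v$, replace each repulsive edge $vx$ by an attractive edge $\bar vx$, and add a repulsive edge $v\bar v$. Flipping $\bar v$ and contracting $v\bar v$ undoes this operation.

**Lemma 1.** *If $W-X$ is balanced, then $W$ is a signed minor of a simple signed graph on $|V(W)|+|X|$ vertices whose repulsive graph is a matching of size $|X|$.*

*Proof.* Resign so that $W-X$ is attractive, then split each vertex of $X$ in turn. □

### 2.2 HIGHLY CONNECTED SIGNED GRAPHS

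We need two known results. The first follows from Wollan (2008), together with the density bound for clique minors of Kostochka (1984) and Thomason (1984).

**Theorem 2** (Wollan, 2008)**.** *There is a constant $c_0$ such that, for $n\ge2$, any $n$ vertices of a $c_0n\sqrt{\log n}$-connected graph lie in distinct branch sets of a $K_n$ minor.*

An *$S$-path* is a path joining two distinct vertices of $S$. The next result is stated in its source for paths of odd length. Subdividing each attractive edge gives the signed form.

**Theorem 3** (Geelen et al., 2009, Lemma 11)**.** *For any signed graph, vertex set $S$ and $n\ge1$, there are either $n$ vertex-disjoint odd $S$-paths or at most $2n-2$ vertices meeting all odd $S$-paths.*

**Lemma 4.** *There is a constant $c_1$ with the following property. For $n\ge2$, every $c_1n\sqrt{\log n}$-connected signed graph $G$ has a resigning $G'$ such that $G$ contains, as a signed minor, every signed graph $W$ on at most $n$ vertices for which $R(W)$ is isomorphic to a subgraph of $R(G')$.*

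*Proof.* Let $\ell\ge2n$ be a connectivity of order $n\sqrt{\log n}$ that suffices in Theorem 2 for $2n$ vertices. Choose $c_1$ so that $G$ is $8\ell$-connected.

We use the following observation twice. Let $H$ be an $\ell$-connected subgraph consisting of attractive edges. Suppose a signed graph $W'$ on at most $2n$ vertices maps injectively into $V(H)$, with each repulsive edge sent to a repulsive edge of the ambient graph. Then $W'$ is a signed minor. Indeed, contract the branch sets in $H$ given by Theorem 2. This joins every two image vertices by an attractive edge and preserves the required repulsive edges.

A random resigning makes each edge attractive with probability $1/2$. We may therefore resign so that the attractive edges have average degree at least $4\ell$. By Mader (1972), they contain an $\ell$-connected subgraph $H$. Apply Theorem 3 with $S=V(H)$.

Suppose there are $n$ disjoint odd $S$-paths. Passing to subpaths, assume they have no internal vertex in $S$. Flip internal vertices and contract, so that each becomes one repulsive edge. By Lemma 1 with $X=V(W)$, and the observation, every signed graph $W$ on at most $n$ vertices is a signed minor of $G$. Any resigning then serves as $G'$.

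Otherwise, some set $X$ of at most $2n-2$ vertices meets all odd $S$-paths. The graph $G-X$ is $7\ell$-connected and contains at least two vertices of $S$. If it had an odd cycle, Menger's theorem would give two disjoint paths from that cycle to $S\setminus X$. Together with the two arcs of the cycle, these would give $S$-paths of both parities. Hence $G-X$ is balanced.

Resign so that $G-X$ is attractive. Each $x\in X$ has at least $7\ell$ neighbors outside $X$. Flip $x$ if necessary so that at least half of these edges are attractive, and call the result $G'$. Adding a vertex with at least $\ell$ neighbors preserves $\ell$-connectivity. So the attractive edges of $G'$ form an $\ell$-connected spanning subgraph, and the observation finishes the proof. □

## 3 GRAPHICAL MODELS AND LP RELAXATIONS

A binary pairwise model assigns to $x\in\{-1,1\}^V$ the energy

$$E(x)=-\sum_i\theta_ix_i-\sum_{ij}W_{ij}x_ix_j,$$

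up to an additive constant. MAP inference minimizes $E$. Potentials are *valid* for a signed graph if $W_{ij}\ge0$ on attractive edges, $W_{ij}\le0$ on repulsive edges, and there are no other interactions. Parallel edges contribute separate terms. The $\theta_i$ are unrestricted unless stated, and the model is *zero-field* if all of them vanish. We sometimes write an energy in $\{0,1\}$ variables, where again a product with positive coefficient is repulsive.

For $r\ge2$, a point of $\mathcal L_r$ is a family of probability distributions, one for each set of at most $r$ variables, that agree on overlaps (Sherali and Adams, 1990). LP+$\mathcal L_r$ minimizes the expected energy computed from these marginals. It is *tight* if its value is $\min E$. We call a signed graph *$r$-tight* if this holds for all valid potentials.

The gap between the two optima is continuous in the potentials. Requiring strict signs would therefore not change this definition.

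**Theorem 5** (Weller, 2016, Theorem 6)**.** *Every signed minor of an $r$-tight signed graph is $r$-tight.*

The same proof applies when only zero-field models are considered. Resigning preserves zero fields, and a deleted edge receives weight zero. A contracted edge receives a weight large enough to force agreement in every minimizer, while the LP solution is lifted by copying the variable.

**Lemma 6.** *If $\tau(G)\le r-2$, then $G$ is $r$-tight.*

*Proof.* Let $G-X$ be balanced, with $|X|\le r-2$. Condition a point of $\mathcal L_r$ on any assignment to $X$ of positive probability. This gives a point of $\mathcal L_2$ for a balanced model, on which LP+$\mathcal L_2$ is tight (Padberg, 1989; Weller, 2016, Theorem 9). Its value is therefore at least $\min E$. Now average over the assignments. □

**Lemma 7.** *Let $z$ be a configuration that does not minimize $E$. Suppose that on every set of at most $r$ variables, $z$ agrees with some minimizer. Then LP+$\mathcal L_r$ is not tight.*

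*Proof.* Let $\upsilon$ be uniform on the $N$ minimizers, and put

$$\mu=(1+1/N)\,\upsilon-(1/N)\,\delta_z .$$

This signed measure has total mass one. On any set of at most $r$ variables, $\upsilon$ gives the restriction of $z$ probability at least $1/N$. So the marginals of $\mu$ are nonnegative and form a point of $\mathcal L_r$. Its value is $\min E-(E(z)-\min E)/N<\min E$. □

For example, take $E=(\sum_{i=1}^{r+1}\xi_i-1)^2$ in $\{0,1\}$ variables, and $z=0$. This recovers the following.

**Lemma 8** (Weller, 2016)**.** *Odd-$K_{r+1}$ is not $r$-tight.*

## 4 AN EXACT CHARACTERIZATION FOR BIPARTITE TOPOLOGIES

Fix a constant $C$ such that, for all $r\ge2$, connectivity $Cr\sqrt{\log r}$ suffices in Lemma 4 with $n=4r$.

**Lemma 9.** *Let $G$ be a $Cr\sqrt{\log r}$-connected signed graph. Suppose that either $\tau(G)\ge2r-3$, or $\tau(G)\ge r-1$ and the underlying graph is bipartite. Then $G$ contains, as a signed minor, every $W$ with at most $3r$ vertices and $\tau(W)\le r-1$.*

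*Proof.* Take $G'$ from Lemma 4. Every vertex cover of $R(G')$ has at least $\tau(G)$ vertices. Hence $R(G')$ has a matching of size $r-1$. In the first case this is because the ends of a maximal matching form a cover, and in the second it is König's theorem. Apply Lemma 1 to $W$, followed by Lemma 4. □

**Theorem 10.** *Let $r\ge2$, and let $G$ be a signed graph whose underlying graph is bipartite and $Cr\sqrt{\log r}$-connected. The following are equivalent:*

*(a) LP+$\mathcal L_r$ is tight for all valid potentials;*

*(b) $G$ has no odd-$K_{r+1}$ signed minor;*

*(c) $\tau(G)\le r-2$.*

*Proof.* Theorem 5 and Lemma 8 give (a)⇒(b). Lemma 9 with $W=\text{odd-}K_{r+1}$ gives (b)⇒(c). Lemma 6 gives (c)⇒(a). □

Condition (c) can be tested in time $2^{O(r)}$ times a polynomial, by subdividing attractive edges and applying the algorithm of Reed et al. (2004).

The order $r\sqrt{\log r}$ cannot be reduced. There are $K_{r+1}$-minor-free graphs of average degree $\Omega(r\sqrt{\log r})$ (Kostochka, 1984). Passing to a bipartite subgraph and applying Mader's theorem gives bipartite examples with connectivity of this order. For large $r$, make a matching of size $r-1$ repulsive and all other edges attractive. After any $r-2$ vertex deletions, a repulsive edge survives and the attractive edges still connect the graph. Thus (b) holds while (c) fails.

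### 4.1 INCLUDING SINGLETONS

The model behind Lemma 8 uses singleton potentials in an essential way. We now show that from the fourth level onward they can be dispensed with, without increasing $\tau$.

**Theorem 11.** *For every $r\ge4$ there is a zero-field model on $3r-1$ variables for which LP+$\mathcal L_r$ is not tight, and whose signed graph $W$ has $\tau(W)\le r-1$.*

*Proof.* Put $k=r-1\ge3$. The $3k+2$ spins are $a_1,\dots,a_k,u,w$, together with $p_{i,y}$ for each $i\le k$ and each of the two variables $y\in\{u,w\}$. Define

$$L_{i,y}=y+\sum_{j\ne i}a_j+(k-1)a_i,$$

$$E=\mathbb 1[u=w]+\frac1{k-1}\sum_{i<j}\mathbb 1[a_i\ne a_j]+\frac12\sum_{i,y}(a_i-p_{i,y})L_{i,y}. \tag{1}$$

This is pairwise and has no linear terms. Deleting $a_1,\dots,a_k$ leaves the edges $uw$ and $y\,p_{i,y}$, which form a tree. Hence $\tau(W)\le k$.

Let $m$ be the number of spins equal to $a_i$ among $y$ and the $a_j$ with $j\ne i$. Then $a_iL_{i,y}=2m-1$. The term $\frac12(a_i-p_{i,y})L_{i,y}$ is $0$ when $p_{i,y}=a_i$, and is $2m-1$ otherwise. It can therefore be negative only on the event

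$$A_{i,y}:\quad y=-a_i\ \text{ and }\ a_j=-a_i\text{ for all }j\ne i,$$

where it is at least $-1$.

We claim that $E\ge0$. This is clear if no such event occurs. Since $k\ge3$, all events that occur share one index $i$. If any occurs, the middle term of (1) equals $1$. If two occur, then also $u=w$, so the first term equals $1$. This proves the claim.

Let $z$ have every spin equal to $+1$, so that $E(z)=1$. Flipping only $u$, or only $w$, gives energy $0$. Flipping only $a_i$ gives energy $1+1-2=0$. We have found $k+2=r+1$ minimizers, each differing from $z$ in a single variable, and these variables are distinct. Any set of at most $r$ variables omits one of them, so Lemma 7 applies. □

The root of the suspension graph of this model is isolated, and $\tau(\text{odd-}K_{r+2})=r>\tau(W)$. Consequently, forbidding odd-$K_{r+2}$ in $\nabla G$ fails to guarantee tightness for every $r\ge4$.

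**Theorem 12.** *Let $r\ge4$, and let $G$ be as in Theorem 10. Prescribe, in any way, each singleton potential to be positive, negative or zero. Then LP+$\mathcal L_r$ is tight for all valid potentials with these singleton signs iff $G$ has no odd-$K_{r+1}$ signed minor.*

*Proof.* Sufficiency follows from Theorem 10. Conversely, an odd-$K_{r+1}$ minor gives $\tau(G)\ge r-1$. By Lemma 9, the graph of Theorem 11 is a signed minor of $G$. The zero-field form of Theorem 5 then gives a valid zero-field model on $G$ with a positive gap. The gap persists when we add sufficiently small singleton potentials of the prescribed signs. □

The restriction $r\ge4$ is necessary. If $\tau(G)=2$, then $G$ has no odd-$K_5$. All zero-field models on $G$ are then tight at level 3 (Weller, 2016, Theorem 14), even when $G$ contains odd-$K_4$.

## 5 BEYOND BIPARTITE TOPOLOGIES

**Theorem 13.** *A $Cr\sqrt{\log r}$-connected signed graph with no odd-$K_{r+1}$ signed minor is $(2r-2)$-tight.*

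*Proof.* Lemma 9 gives $\tau(G)\le2r-4$. Apply Lemma 6. □

The factor 2 enters through the gap between matchings and vertex covers. One might hope that the LP, being more flexible than clamping, avoids this loss. For a random repulsive graph it does not.

### 5.1 RANDOM REPULSIVE GRAPHS

Fix $0<\varepsilon<1/10$. For large $k$, put

$$a=\lceil(1+\varepsilon)\log k\rceil,\quad b=\lceil 2a/\varepsilon\rceil,\quad s_0=\lceil k^{1/2+\varepsilon}\rceil,\quad s=\lceil k^{1/2+2\varepsilon}\rceil .$$

Call a graph $F$ on $\{1,\dots,k\}$ *typical* if:

(i) every set of $s_0$ vertices contains a stable set of size $a$;

(ii) any two disjoint sets of sizes $a$ and $b$ are joined by an edge;

(iii) every clique has at most $2\log k$ vertices.

A uniformly random graph is typical with probability tending to one. For (i), we use the estimate of Bollobás (1988): for fixed $\delta>0$, a random graph on $n$ vertices has stability number below $(2-\delta)\log n$ with probability at most $\exp(-n^{2-o(1)})$. Take $n=s_0$ and a union bound over at most $k^{s_0}$ sets. Property (ii) fails with probability at most $k^{a+b}2^{-ab}\le k^{-a}$. Property (iii) is the standard first moment bound.

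A *completion* of $F$ is a complete signed graph containing $V(F)$, whose repulsive edges are exactly the edges of $F$.

**Lemma 14.** *Let $k$ be large, $F$ typical and $2\le r\le k-s$. Then no sufficiently large completion of $F$ is $r$-tight.*

*Proof.* We first find a family $\mathcal P$ of stable sets of size $a$ such that:

- the union of two distinct members is never stable;
- every set of $s$ vertices contains more than $k$ members.

Call two distinct stable $a$-sets *compatible* if their union is stable. By (ii), fewer than $b$ vertices outside a stable $a$-set $P$ have no neighbor in $P$. So $P$ is compatible with at most $\Delta=2^{a+b}=k^{O(1/\varepsilon)}$ others.

Let $S$ be a set of $s$ vertices. By (i) and double counting, the number of stable $a$-sets in $S$ is at least

$$\binom{s}{s_0}\Big/\binom{s-a}{s_0-a}\ \ge\ (s/s_0)^a\ =:\ M=k^{\Omega(\varepsilon\log k)} .$$

Give every stable $a$-set an independent uniform label in $[0,1]$. Put a set in $\mathcal P$ if its label is smaller than those of all sets compatible with it. The first requirement then holds, and each set is selected with probability at least $1/(\Delta+1)$.

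Within $S$, greedily choose at least $M/(\Delta+1)^2$ stable $a$-sets whose closed neighborhoods in the compatibility graph are disjoint. Their selection events are independent. The expected number selected is at least $M/(\Delta+1)^3$, which exceeds $k^3$ for large $k$. By a Chernoff bound, the probability that at most $k$ are selected is below $e^{-k^2}$. A union bound over at most $2^k$ choices of $S$ shows that $\mathcal P$ exists.

Now take $\{0,1\}$ variables $\xi_i$ for $i\le k$ and $\eta_P$ for $P\in\mathcal P$. With $\lambda=|\mathcal P|+1$, let

$$E=-\sum_{P}\eta_P+\lambda\Big(\sum_{ij\in E(F)}\xi_i\xi_j+\sum_P\sum_{i\in P}\eta_P(1-\xi_i)\Big). \tag{2}$$

The signed graph of (2) is simple, and its repulsive graph is $F$. It is therefore a subgraph of every sufficiently large completion.

If the bracket in (2) is nonzero, then $E\ge1$. Otherwise the support of $\xi$ is stable and contains every $P$ with $\eta_P=1$, so there is at most one such $P$. Hence $\min E=-1$. For each $P\in\mathcal P$, a minimizer is obtained by setting $\eta_P$ and the $\xi_i$ with $i\in P$ to one, and all other variables to zero.

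The zero configuration has energy $0$. A set $Q$ of at most $r$ variables omits at least $s$ of the $\xi_i$, and their indices contain more than $k$ members of $\mathcal P$. For one of these members, $\eta_P\notin Q$. Its minimizer vanishes on $Q$, so Lemma 7 applies. □

We next describe the signed minors $J$ of a completion. Partition $V(J)$ into $J_0,J_1,J_2$, according to whether the branch set contains no vertex, one vertex, or at least two vertices of $F$. Then

$$|J_1|+2|J_2|\le k. \tag{3}$$

A branch set in $J_0\cup J_1$ spans only attractive edges of the completion. The resigning used to form $J$ must therefore flip all of its vertices or none. Undoing these flips shows:

> (∗) $J-J_2$ has a resigning in which all repulsive edges lie within $J_1$. If each member of $J_1$ is identified with its vertex of $F$, these edges form a subgraph $F_J$ of $F$, with vertex set $J_1$.

For the rest of this section, given large $r$, choose $k$ with $k-s=r$. This is possible because $k-s$ tends to infinity and increases by at most one at each step. Note that $k=(1+o(1))r$.

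**Theorem 15.** *For all large $r$, there are arbitrarily large complete signed graphs that are not $r$-tight, and whose odd clique minors have order at most $(\frac12+o(1))r$.*

*Proof.* Take large completions of a typical $F$, which are not $r$-tight by Lemma 14. Let $J$ be an odd clique minor. Any resigning of an odd clique splits its vertices into two classes, each with only repulsive edges inside. By (∗), a class of $J-J_2$ with at least two vertices gives a clique of $F$. Thus (iii) and (3) yield $|V(J)|\le k/2+4\log k$. □

### 5.2 THE NUMBER OF FORBIDDEN SIGNED MINORS

Let $N_r$ be the least size of a set $\mathcal J$ of signed graphs with the following property: for some $\kappa$, a $\kappa$-connected signed graph is $r$-tight iff it has no signed minor in $\mathcal J$.

**Theorem 16.** *$2^{r^{3/2-o(1)}}\le N_r\le2^{O(r^2)}$. The lower bound holds even if $\mathcal J$ is required to be correct only for sufficiently large complete signed graphs.*

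*Proof of the lower bound.* Let $\mathcal J$ be correct for all sufficiently large complete signed graphs.

Every $J\in\mathcal J$ has $\tau(J)\ge r-1$. Otherwise, by Lemma 1, $J$ would be a signed minor of arbitrarily large complete signed graphs with at most $r-2$ repulsive edges. These are $r$-tight by Lemma 6.

Say that $J\in\mathcal J$ *accounts for* $F$ if it is a signed minor of some completion of $F$. By Lemma 14, each typical $F$ is accounted for by some member. We show that any single member accounts for very few graphs.

Fix $J\in\mathcal J$ that accounts for at least one graph. Then $\tau(J)\le k$, so we may fix a set $X$ of at most $k$ vertices with $J-X$ balanced.

Consider any $F$ that $J$ accounts for, and let $\alpha$ be the stability number of the graph $F_J$ in (∗). Deleting $J_2$ and a minimum vertex cover of $F_J$ balances $J$. By (3),

$$k-s-1\ \le\ \tau(J)\ \le\ |J_2|+|J_1|-\alpha\ \le\ k-|J_2|-\alpha .$$

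Hence $|J_2|+\alpha\le s+1$ and $|J_1|\ge k-2(s+1)$.

The repulsive edges of a balanced graph form a cut, so $F_J-X$ is bipartite. It follows that $|J_1\setminus X|\le2\alpha\le2(s+1)$. The graph $F^*=F_J[J_1\cap X]$ thus has $m\ge k-4(s+1)$ vertices, and stability number at most $s+1$. By Turán's theorem, its number of edges is at least

$$\frac m2\Big(\frac m{s+1}-1\Big)\ \ge\ \frac{k^2}{4s}$$

for large $k$.

Given $J$ and $X$, the labeled graph $F^*$ is determined by saying, for each $i\le k$, either that $i$ is unused or which vertex of $X$ it represents and whether that vertex is flipped. There are at most $(2k+1)^k$ possibilities. Each with at least $k^2/(4s)$ edges is a subgraph of a uniformly random $F$ with probability at most $2^{-k^2/(4s)}$. Since at least half of all graphs are typical,

$$\tfrac12\ \le\ |\mathcal J|\,(2k+1)^k\,2^{-k^2/(4s)} .$$

So $\log|\mathcal J|\ge r^{3/2-2\varepsilon}/5$ for large $r$, and $\varepsilon$ may be taken arbitrarily small.

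*Proof of the upper bound.* Call a graph $F$ without isolated vertices *bad* if $F\cong R(W_F)$ for some signed graph $W_F$ that is not $r$-tight. Let $\mathcal F$ be the set of bad graphs with no bad proper subgraph. We claim that each $F\in\mathcal F$ has at most $3(r-1)$ vertices.

A matching of size $r-1$ is bad by Lemmas 1 and 8 and Theorem 5. So the matching number of $F$ satisfies $\nu(F)\le r-1$. Remove the single-edge components of $F$ to obtain $F_0$. It suffices to show that $|V(F_0)|\le3\nu(F_0)$.

Suppose not. By the crown lemma (Chor et al., 2004), a graph with no isolated vertices and more than $3\nu$ vertices has a nonempty stable set $I$ whose neighborhood $U$ can be matched into $I$. Apply this to $F_0$, and let $M$ be the matching.

Split every vertex of $U$ in $W_F$. The result contains $W_F$ as a signed minor, so it is not $r$-tight. Its repulsive graph consists of $F-U$ and $|U|$ new disjoint edges. The vertices of $I$ are isolated in $F-U$, so this graph is isomorphic to the subgraph $(F-U)\cup M$ of $F$. That subgraph is proper, since otherwise the edges of $M$ would be components of $F_0$. This contradicts minimality and proves the claim.

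It follows that $|\mathcal F|\le2^{O(r^2)}$. Put $\mathcal J=\{W_F:F\in\mathcal F\}$, and let $n$ be the largest order of a member. Let $G$ be sufficiently connected for Lemma 4 with this $n$.

If $G$ has a signed minor in $\mathcal J$, then it is not $r$-tight. Conversely, if $G$ is not $r$-tight, then neither is the resigning $G'$ given by that lemma. So $R(G')$ is bad and contains some $F\in\mathcal F$. By Lemma 4, $W_F$ is a signed minor of $G$. □

The minor-minimal signed graphs that are not $r$-tight form an admissible set $\mathcal J$. Hence the full list of forbidden signed minors for LP+$\mathcal L_r$, with no connectivity assumption, also has at least $2^{r^{3/2-o(1)}}$ members up to isomorphism and resigning.

## 6 DISCUSSION, FUTURE WORK

We return to the three questions of §1.

(a) Odd cliques are the only obstructions, at every level, for highly connected bipartite topologies. For other highly connected topologies they determine the required level within a factor 2, and asymptotically no better.

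(b) Weller anticipated rapid growth of the forbidden list by analogy with treewidth, for which Ramachandramurthi (1997) proved a lower bound exponential in $\sqrt r$. For signed graphs the growth is superexponential in $r$, and it already occurs among complete graphs.

(c) Passing to $\nabla G$ does not simply enlarge the forbidden clique when $r\ge4$. On highly connected bipartite topologies, singleton signs give no advantage at these levels.

Several problems remain. The upper bound in Theorem 16 does not identify the forbidden minors or give an explicit connectivity threshold. Its exponent also differs from that of the lower bound.

A concrete first case is whether LP+$\mathcal L_4$ is tight whenever the repulsive graph is a 5-cycle. Lemma 6 gives tightness at level 5, and we do not know whether level 4 suffices. More generally, we do not know whether conditions (a) and (c) of Theorem 10 remain equivalent without bipartiteness.

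Finally, our proofs use high connectivity to route attractive edges freely. Planar and other sparse topologies do not allow this, so a characterization for all signed graphs will need further ideas.
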